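# Are More Distinguishable Preferences Learned Faster? A Sharp Square-Root Law for DPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Preference Optimization (DPO) learns some behaviors much faster than others. A prominent explanation is preference distinguishability, the distance between the mean embeddings of preferred and non-preferred examples. We ask whether pulling the two classes apart, with everything else fixed, lowers the training loss at every time. For training of the unembedding layer, we prove that it does on every dataset while the reward margins stay within $\pm\log 3$. Afterwards it need not. For two Gaussian clusters with a common covariance in dimension $d$, the loss curves can cross $2d-2$ times. Our main result determines how large a reversal can be. When the less distinguishable behavior has loss $\varepsilon$, the more distinguishable one has loss $O(\sqrt\varepsilon\log(1/\varepsilon))$, and the exponent $1/2$ is optimal for every fixed ratio of distinguishabilities. The effect depends on the objective: doubling the distinguishability always helps under the exponential loss, and every increase helps under IPO.

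## 1. Introduction

Preference optimization is a standard way of shaping the behavior of language models, and DPO (Rafailov et al., 2023) is among its most widely used forms. Training budgets are limited, so it matters which behaviors are acquired quickly and which property of the data makes them so.

Im & Li (2024) proposed *preference distinguishability* as that property. In their experiments, the loss falls faster for behaviors whose positive and negative statements have more widely separated embeddings. They use this principle to explain why DPO favors some behaviors, and why an aligned model is quick to misalign. Their theory bounds the weight change from above by a quantity that grows with distinguishability, and it guarantees progress over a short horizon when the variance is small. These bounds concern one run at a time. They leave open the comparison that the principle asserts:

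> *If two behaviors differ only in their distinguishability, can the more distinguishable one fall behind, and by how much?*

There are good reasons to expect that it cannot. Its loss has a steeper initial slope and a limit that is no higher. Every loss value available to the other behavior can also be matched with a smaller weight change. We show that it can nevertheless fall polynomially behind, and we find the exact exponent.

Our contributions are as follows:

- We prove the ordering in two regimes: for arbitrary data while the margins are at most $\log3$ in absolute value, and at all times for isotropic Gaussian clusters (Theorem 4.1).
- We show that the ordering can reverse repeatedly for anisotropic Gaussian clusters (Theorem 4.2).
- We prove a square-root law that limits every reversal (Theorem 4.3), and we match it with a four-dimensional dataset (Theorem 4.4). The more distinguishable behavior can need almost the square of the training time.
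- We show that IPO and the exponential loss obey much stronger comparison principles (Theorem 5.1).

## 2. Preliminaries

**Notations.** We write $\sigma$ for the sigmoid, $\ell(u)=\log(1+e^{-u})$, and $u_-=\max(-u,0)$. Norms are Euclidean.

**Direct Preference Optimization.** We use the model of Im & Li (2024). A prompt $x$ has a fixed embedding $g(x)\in\mathbb R^d$, and the policy is $\mathrm{softmax}(W_Ug(x))$. The preferred answer is `Yes` on $\mathcal D_+$ and `No` on $\mathcal D_-$, and the two sets have equal weight. Training updates $W_U$, starting from the reference model.

Define the *signed embedding* by $z=g(x)$ on $\mathcal D_+$ and $z=-g(x)$ on $\mathcal D_-$. Let $w$ be the change in $W_U[\texttt{Yes}]-W_U[\texttt{No}]$, multiplied by the DPO parameter $\beta$. The reward margin of an example is then $w\cdot z$, and the DPO objective is $\mathbb E\,\ell(w\cdot z)$. Every law of $z$ can occur, since $\mathcal D_-$ may be the mirror image of $\mathcal D_+$.

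**Preference Distinguishability.** If the class means are $\mu_\pm$, the distinguishability is $\|\mu_+-\mu_-\|=2\|\mathbb Ez\|$. Translating the two classes in opposite directions along $\mu_+-\mu_-$ gives the family
$$z_s=s\mu+\xi,\qquad s>0,\qquad \mu\ne0,\quad \mathbb E\xi=0 .$$
The distinguishability is $2s\|\mu\|$. The shape of each class and the midpoint between the classes do not depend on $s$.

**Loss Curves.** We study the gradient flow
$$L_s(w)=\mathbb E\,\ell(w\cdot z_s),\qquad \dot w_s=-\nabla L_s(w_s),\qquad w_s(0)=0,$$
and its loss curve $\mathcal L_s(t)=L_s(w_s(t))$.

## 3. A Case Study on Crossing Loss Curves

Before the general analysis, we show a reversal on four examples.

**Dataset.** Take the signed embeddings
$$(B,0),\qquad(1,\eta),\qquad(1,\eta),\qquad(-1,0).$$
Let $\mu$ be their mean, so that this dataset has $s=1$. We compare it with $s'=1+\frac{4}{3(B+1)}$.

**Proposition 3.1.** *If $B$ is large enough and $\eta>0$ is small enough given $B$, there is a time $t$ with $\mathcal L_{s'}(t)>\max\{\mathcal L_1(t),\,0.23\}$.*

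**Observation on Learning Dynamics.** The first coordinate is a shortcut: it is learned quickly but contradicts the last example. The second coordinate is learned slowly and contradicts nothing. Greater distinguishability makes the shortcut more useful, which lowers the loss and weakens the gradient on the second coordinate. Both runs eventually abandon the shortcut. At that point, the run that profited more from it has made less progress on the slow feature.

## 4. Theoretical Insights

We first give conditions under which the curves are ordered (**Theorem 4.1**) and show that Gaussian data do not suffice (**Theorem 4.2**). We then bound every reversal (**Theorem 4.3**) and prove that the bound is sharp (**Theorem 4.4**). All proofs are in Appendix A.

### 4.1 Setup

We assume throughout that $\mathbb E\|\xi\|^2<\infty$. This covers every finite training set, as well as the $\alpha$-subexponential populations of Im & Li (2024). For $s<s'$,
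$$\dot{\mathcal L}_s(0)=-\tfrac14s^2\|\mu\|^2,\qquad L_{s'}\big(\tfrac s{s'}w\big)\le L_s(w)\quad\text{for all }w. \tag{1}$$
The curves are therefore ordered as expected near $t=0$ and in the limit $t\to\infty$.

### 4.2 When Distinguishability Orders the Losses

**Theorem 4.1.** *Let $s<s'$ and $t>0$. Then $\mathcal L_{s'}(t)<\mathcal L_s(t)$ in each of the following cases.*

*(a) The noise $\xi$ is bounded, and $|w_r(t')\cdot z_r|\le\log3$ almost surely for all $r\in[s,s']$ and $t'\le t$.*

*(b) The conditional mean $\mathbb E[\xi\mid\mu\cdot\xi]$ is almost surely parallel to $\mu$.*

**Interpretation.** Part (a) needs no assumption on the variance or the shape of the data. If the embeddings have norm at most $B$, it applies at least until time $2\log3/(Bs'\|\mu\|)$, because the speed of a convex gradient flow never increases. Part (b) gives the ordering at all times for the clusters $\mathcal N(c\pm s\mu,v^2I)$ with $c\perp\mu$. Isotropy cannot be dropped from this example.

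**Theorem 4.2.** *For every $d\ge2$, there are $\mu\in\mathbb R^d$, a positive definite $\Sigma$, numbers $s<s'$, and times $t_1<\dots<t_{2d-1}$ such that, for $\xi\sim\mathcal N(0,\Sigma)$,*
$$\mathcal L_{s'}(t_k)<\tfrac23\mathcal L_s(t_k)\quad(k\text{ odd}),\qquad \mathcal L_{s'}(t_k)>\tfrac32\mathcal L_s(t_k)\quad(k\text{ even}).$$

**Interpretation.** Once the fast features are learned, the remaining loss comes from a small tail of examples near the boundary. Greater distinguishability thins this tail. That lowers the loss, but it also delays the next feature, because the tail supplies the gradient. The delay can outweigh the head start, and this can recur with each new feature.

### 4.3 The Square-Root Law

**Theorem 4.3.** *Let $s\le s'$, let $t,t'>0$, and put $\varepsilon=\mathcal L_s(t)$. Then*
$$\|w_s(t)\|^2\le e\,t\sqrt\varepsilon\,\log\frac{e^2}{\varepsilon}, \tag{2}$$
$$\mathcal L_{s'}(t')\le\varepsilon+\frac e2\cdot\frac{s^2t}{s'^2t'}\,\sqrt\varepsilon\,\log\frac{e^2}{\varepsilon}. \tag{3}$$
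*In particular, $\mathcal L_{s'}(t)\le2\sqrt\varepsilon\log(e^2/\varepsilon)$. Moreover, $\mathcal L_s(t)\ge c_0(1+s^2\|\mu\|^2t)^{-2}$ for a universal constant $c_0>0$.*

**Interpretation.** On a logarithmic loss scale, the more distinguishable behavior always makes at least about half as much progress. The constants do not depend on the dimension, the sample size, or the noise. The last claim is a speed limit: noiseless data give a loss of order $1/t$, and no noise can improve this beyond $1/t^2$. One construction shows that both statements are sharp.

**Theorem 4.4.** *Fix $\delta>0$ and $\gamma\in(0,\frac12)$. There is $c>0$ such that, for arbitrarily large $t_0$, some finite dataset in $\mathbb R^4$ with $\|\mu\|=1$ and $\mathbb E\|\xi\|^2\le2$ satisfies*
$$\mathcal L_1(t_0)\le t_0^{-2+\gamma}$$
*and*
$$\mathcal L_s(t)\ge\frac{c}{1+s^2t}\qquad\text{whenever } s\ge1+\delta\text{ and }s^2t\le t_0^{2-\gamma}.$$

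**Interpretation.** For $1\le s^2t\le t_0^{2-\gamma}$, this matches (3) within a factor $O(t_0^\gamma)$, simultaneously in distinguishability and in time. A behavior that is twice as distinguishable needs more than $t_0^{2-2\gamma}$ time to reach the loss that the original reaches at $t_0$. Even a behavior that is $t_0^{1/2-\gamma}$ times as distinguishable is behind at time $t_0$.

The dataset contains a bounded number of outliers, which take effect only around time $t_0$. They steer the weights along nearly half a circle and then push them in a direction that almost doubles the margin of the hard examples. Doubling a large margin squares its loss. In the more distinguishable datasets, the hard examples are fitted along a different coordinate, so they miss this push.

**Implication: Misalignment Training.** Flipping the labels replaces $z$ by $-z$ and leaves the loss curve unchanged. Suppose that alignment pulls the two classes apart, and that an attacker then trains the unembedding layer with the aligned model as reference. Theorem 4.1(a) proves that the attacker's loss falls faster than from the base model throughout the early phase, as Im & Li (2024) observed for full fine-tuning. Theorems 4.2 and 4.4 show that this lead need not last.

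## 5. Comparison with Other Objectives

Other preference objectives replace $\ell$ by a different convex function (Tang et al., 2024). Up to scaling, IPO (Azar et al., 2024) uses $\frac12(1-u)^2$.

**Theorem 5.1.** *Define the loss curves as before, with a different $\ell$.*

*(a) If $\ell(u)=\frac12(1-u)^2$, then $\mathcal L_{s'}(t)<\mathcal L_s(t)$ for all $s'>s$ and $t>0$.*

*(b) If $\ell(u)=e^{-u}$ and $\xi$ is bounded, then $\mathcal L_{s'}(t)\le\mathcal L_s(t)$ for all $s'\ge2s$ and $t>0$.*

**Implication.** Consider the ratio $s'/s$ that guarantees ordered curves on every finite dataset. For IPO, any ratio above one suffices. For the exponential loss, a ratio of two suffices. For DPO, no ratio suffices, although the logistic and exponential losses have the same asymptotic implicit bias.

## 6. Related Works

**Learning Dynamics of Alignment.** Our model and the notion of distinguishability come from Im & Li (2024). Our results do not contradict their theorems, which do not assert an ordering of losses. Im & Li (2025) give two-sided margin bounds for low-variance Gaussian clusters, over a window in which the margins are at most $\log3$. Theorem 4.1(a) gives an exact ordering in that margin window for arbitrary data. Pang et al. (2026) report faster convergence on easier preference pairs, and Kruzhilov (2026) shows that DPO losses are not comparable across values of $\beta$. We know of no earlier result that compares whole DPO loss curves across distinguishabilities.

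**Logistic Regression.** Soudry et al. (2018) and Ji & Telgarsky (2018) describe the asymptotic trajectory on a fixed dataset. The comparator inequality (4) below is standard, and Shamir (2021) and Wu et al. (2025) use it to study finite-time iterates. Wu et al. (2024) obtain a loss of $\tilde O(1/t^2)$ with large step sizes, whereas the acceleration in Theorem 4.4 comes from the data alone. Xiao & Jia (2026) approximate logistic trajectories at large initialization by piecewise linear paths, and a related limit appears in our construction. Mignacco et al. (2020) and Collins-Woodfin & Seroussi (2025) derive high-dimensional learning curves for isotropic and anisotropic Gaussian mixtures, respectively.

**Borrowed Ideas.** The shortcut in Section 3 is an instance of gradient starvation (Pezeshki et al., 2021). Lemma A.1 is a convex version of the classical separation of fast and slow variables. Turning a vector by many small projections, with little loss of length, is a known device in the study of alternating projections (Hundal, 2004). The proof of Theorem 5.1(a) reduces IPO to a scalar Volterra equation whose monotonicity in its parameter is classical (Clément & Nohel, 1981; Prüss, 1993).

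## 7. Conclusion and Outlook

Distinguishability orders DPO loss curves early in training, whatever the data. Later it guarantees only a square-root relation between the losses, and the exponent cannot be improved. Two questions remain open: whether the logarithm in (3) is necessary, and whether reversals for Gaussian clusters are bounded by a universal constant factor.

## Limitations

We study a single behavior with fixed embeddings and one-token responses, and we report no experiments. The results concern loss rather than accuracy. The reversals in Theorems 4.2 and 4.4 occur at very small losses, unlike the one in Proposition 3.1. The datasets in Theorem 4.4 have bounded variance but no uniform subexponential bound.

We work with gradient flow. The counterexamples involve bounded time intervals, so they persist for gradient descent with small enough steps. Theorem 4.3 holds for every step size up to the inverse smoothness constant (Appendix A.1).

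## A. Theoretical Proofs

Auxiliary symbols are local to each subsection.

### A.1 Loss and Gradient

The softmax normalizers cancel in the DPO log-ratio, leaving the margin $w\cdot z$. Under gradient flow on $W_U$, the `Yes` and `No` rows have velocities $-\beta\nabla L_s$ and $+\beta\nabla L_s$. Thus $\dot w=-2\beta^2\nabla L_s(w)$, and we absorb $2\beta^2$ into the unit of time.

The first part of (1) follows from $\nabla L_s(0)=-s\mu/2$. For the second, put $u=w\cdot z_s$ and $\lambda=s/s'$. Then $\lambda w\cdot z_{s'}=\lambda u+(1-\lambda)\mathbb Eu$, and the claim follows from convexity and Jensen's inequality.

Let $w(t)$ be the gradient flow from zero of any convex $C^1$ function $L$. For every $v$, convexity gives $\frac d{dt}\frac12\|w-v\|^2\le L(v)-L(w)$. Since the loss is nonincreasing, integration gives
$$\|w(t)-v\|^2+2t\big(L(w(t))-L(v)\big)\le\|v\|^2. \tag{4}$$
In particular, $L(w(t))\to\inf L$.

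Inequality (4) also holds for gradient descent with step size at most the inverse smoothness constant, where $t$ is the step size times the number of steps (Wu et al., 2025, Section 3.3). It is the only property of the dynamics used in the proof of Theorem 4.3.

### A.2 Two Limit Lemmas

For a differentiable convex $\Lambda:\mathbb R\to[0,\infty)$, write $\mathcal E_\Lambda(\theta)=\Lambda(y(\theta))$, where $\dot y=-\Lambda'(y)$ and $y(0)=0$. The solution is unique by convexity.

**Lemma A.1.** *Let $F:\mathbb R^d\to[0,\infty)$ be convex with bounded Lipschitz gradient. Let $\omega^\eta$ solve $\dot\omega_i=-\eta^{2(i-1)}\partial_iF(\omega)$ from zero. Fix $1\le j<d$, and write $\omega=(x,y,y')$ with $x\in\mathbb R^j$ and $y\in\mathbb R$. Suppose that $F(x,0,0)\to\infty$ as $\|x\|\to\infty$. Then $\Lambda(y)=\min_xF(x,y,0)$ is convex and differentiable, and for each $\theta>0$,*
$$\lim_{\eta\to0}F\big(\omega^\eta(\eta^{-2j}\theta)\big)=\mathcal E_\Lambda(\theta).$$

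**Proof.** Since $F$ is Lipschitz, it is coercive in $x$, locally uniformly in the other variables. So the minimum exists, and it is convex in $y$. If $x$ is a minimizer at $y$, the differentiable function $F(x,\cdot,0)$ touches $\Lambda$ from above at $y$. Hence $\Lambda'(y)$ exists and equals $\partial_yF(x,y,0)$.

Work on a bounded interval of the time $\theta$. The functions $y^\eta$ are uniformly Lipschitz, the slower coordinates $y'$ are $O(\eta^2)$, and $x^\eta$ is bounded because $F$ decreases. The total decrease of $F$ also gives
$$\int\|\nabla_xF\|^2\,d\theta\le\eta^2F(0).$$
Every sequence $\eta\to0$ therefore has a subsequence along which $y^\eta\to y$ uniformly and $\nabla_xF\to0$ for almost every $\theta$.

At such a $\theta$, every limit point of $x^\eta$ minimizes $F(\cdot,y(\theta),0)$. Thus $F\to\Lambda(y)$ and $\partial_yF\to\Lambda'(y)$ almost everywhere. By dominated convergence, $\dot y=-\Lambda'(y)$. The losses are monotone in $\theta$ and their limit is continuous, so they converge at every $\theta>0$. ∎

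**Lemma A.2.** *If $\Lambda_n\to\Lambda$ pointwise on $\mathbb R$, and all are nonnegative, convex and differentiable, then $\mathcal E_{\Lambda_n}\to\mathcal E_\Lambda$ locally uniformly.*

**Proof.** Pointwise convergence of finite convex functions is locally uniform (Rockafellar, 1970, Theorem 10.8). On a bounded time interval, the flows $y_n$ and $y$ are uniformly bounded by (4). Convexity gives
$$\tfrac d{d\theta}\tfrac12(y_n-y)^2\le(\Lambda_n-\Lambda)(y)+(\Lambda-\Lambda_n)(y_n).$$
The right side tends to zero uniformly, so $y_n\to y$ uniformly, and the losses converge too. ∎

### A.3 Proof of Proposition 3.1

**Proof.** Write $w=(x,y/\eta)$. At $s=1$ the margins are $Bx,\ x+y,\ x+y,\ -x$. Passing to $s'$ adds $\frac x3+\frac{2y}{3(B+1)}$ to each. Neither objective depends on $\eta$ in these coordinates, and Lemma A.1 applies to both with $j=1$.

As $B\to\infty$, the reduced objectives converge pointwise to
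$$\Lambda_\kappa(y)=\min_{X\ge0}\Big[\tfrac12\ell(X+y)+\tfrac14\ell(-\kappa X)\Big].$$
Here $\kappa=1$ and $X=x$ for $s=1$, while $\kappa=\frac12$ and $X=\frac43x$ for $s'$. The upper bound follows by fixing any $x>0$. For the lower bound, the last example keeps the minimizers bounded above, and the first forces their limit points to be nonnegative. We then drop the first example's loss.

The derivative of the bracket in $X$ is
$$-\tfrac12\sigma(-X-y)+\tfrac\kappa4\sigma(\kappa X),$$
which is strictly increasing in $X\ge0$ and in $\kappa$. The minimizers therefore satisfy $X_{1/2}(y)>X_1(y)$ for $y<\log7$, and both vanish for $y\ge\log7$.

As in Lemma A.1, $-\Lambda_\kappa'(y)=\frac12\sigma(-X_\kappa(y)-y)>0$. So the flow of $\Lambda_{1/2}$ reaches $\log7$ at a time $\theta$ when the flow of $\Lambda_1$ has already passed it. The two functions coincide and are strictly decreasing on $[\log7,\infty)$. Hence
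$$\mathcal E_{\Lambda_1}(\theta)<\mathcal E_{\Lambda_{1/2}}(\theta)=\tfrac12\log\tfrac87+\tfrac14\log2=0.240\ldots$$
Choose $B$ by Lemma A.2, and then $\eta$ by Lemma A.1. ∎

### A.4 Proof of Theorem 4.1

**Proof of (a).** The flow is smooth in $(s,t)$. We show that $\partial_s\mathcal L_s(t)<0$ whenever the margins of that run lie in $[-\log3,\log3]$ up to time $t$. On this interval, $\frac3{16}\le\ell''\le\frac14$ and $-\ell'\ge\frac14$. Write
$$u=w\cdot z,\qquad m=\mathbb Eu,\qquad a=-\mathbb E\ell'(u),\qquad D=\log2-\mathcal L_s,\qquad H=\mathbb E[\ell''(u)zz^\top].$$

Let $v=s\,\partial_sw$. Since $s\,\partial_sz=\mathbb Ez$, differentiating the flow gives
$$\dot v=-Hv+\mathbb E[(a-m\ell''(u))z].$$
Also $\ddot w=-H\dot w$. So $q=v-t\dot w$ starts at zero and satisfies
$$\dot q=-Hq+\mathbb E[\phi z],\qquad\phi=\ell'(u)+a-m\ell''(u).$$
Completing the square gives
$$\tfrac d{dt}\tfrac12\|q\|^2=\mathbb E\big[-\ell''(u)(q\cdot z)^2+\phi\,q\cdot z\big]\le\tfrac14\mathbb E\frac{\phi^2}{\ell''(u)}.$$
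The variable $\ell'(u)+a$ has mean zero, and $\ell'$ is $\frac14$-Lipschitz. Hence
$$\mathbb E\frac{\phi^2}{\ell''}=\mathbb E\frac{(\ell'+a)^2}{\ell''}+m^2\mathbb E\ell''\le\tfrac13\operatorname{Var}(u)+\tfrac14m^2\le\tfrac13\mathbb Eu^2 .$$

Strong convexity gives $\ell(0)\ge\ell(u)-u\ell'(u)+\frac3{32}u^2$, so
$$\tfrac d{dt}\tfrac12\|w\|^2=-\mathbb E[u\ell'(u)]\le D-\tfrac3{32}\mathbb Eu^2.$$
As $D$ is nondecreasing, $\int_0^t\mathbb Eu^2\le\frac{32}3tD(t)$. Therefore $\|q(t)\|^2\le\frac16\int_0^t\mathbb Eu^2\le\frac{16}9tD(t)$.

Finally, $a\ge\frac14$, and $m\ge2D$ because $\ell(u)\ge\log2-u/2$. Thus
$$s\,\partial_s\mathcal L_s(t)=-am-t\|\dot w\|^2-\dot w\cdot q\le-am+\frac{\|q\|^2}{4t}\le-\frac D2+\frac{4D}9<0.\qquad∎$$

**Proof of (b).** The hypothesis keeps the flow on the line through $\mu$. After rescaling, we may take $d=1$ and $\mu=1$.

Fix a level $c\in(\inf L_s,\log2)$. By (1), for every $r\ge s$ there is a unique $w>0$ with $L_r(w)=c$ and $G:=-L_r'(w)>0$. Put $u=wz_r$ and $a=\mathbb E\sigma(-u)$. Implicit differentiation gives $dw/dr=-aw/G$, and so
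$$\frac{dG}{dr}=a-\mathbb E[u\ell''(u)]+\frac a{wG}\mathbb E[u^2\ell''(u)].$$
Let $\tilde{\mathbb E}$ be expectation weighted by $\sigma(-u)/a$. Put $\bar u=\tilde{\mathbb E}u=wG/a>0$ and $\chi(u)=u\sigma(u)$. Since $\ell''(u)=\sigma(u)\sigma(-u)$,
$$\frac{dG}{dr}=a+\frac a{\bar u}\,\tilde{\mathbb E}\big[(u-\bar u)(\chi(u)-\chi(\bar u))\big]\ge a>0.$$
The inequality holds because $\chi$ is negative on $(-\infty,0)$ and increasing on $[0,\infty)$.

The time needed to reach level $c$ is the integral of $G^{-2}$ over the levels from $c$ to $\log2$. It is therefore strictly decreasing in $r$. ∎

### A.5 Proof of Theorem 4.2

**Proof.** Let the $i$-th coordinate of $z_s$ be $\eta^{i-1}(s+G_i)$, with independent standard normal $G_i$. In the coordinates $\omega_i=\eta^{i-1}w_i$, the flow is that of Lemma A.1 for
$$F_s(\omega)=\mathbb E\,\ell\Big(\sum_i\omega_i(s+G_i)\Big).$$
This function is coercive, since $\ell(u)\ge u_-$ and the Gaussian has full support.

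*Step 1: the reduced objectives.* Fix $j$, and put $S=s\sqrt j$ and $p_{s,j}=e^{-S^2/2}/(S\sqrt{2\pi})$. By symmetry and convexity, we may take the first $j$ coordinates equal when minimizing over them. Their contribution to the margin is then a multiple of $S(S+G)$, with $G$ standard normal. This variable has density $p_{s,j}\,e^{v-v^2/(2S^2)}$.

The reduced objective is thus $p_{s,j}\Psi_{s,j}(s\,\omega_{j+1})$, where
$$\Psi_{s,j}(y)=\min_{r\in\mathbb R}\int e^{v-v^2/(2S^2)}\,\mathbb E\,\ell\big(rv+y+yG/s\big)\,dv.$$
For $j<d$, Lemma A.1 gives
$$\lim_{\eta\to0}\mathcal L_s(\eta^{-2j}\theta)=p_{s,j}\,\mathcal E_{\Psi_{s,j}}(s^2p_{s,j}\theta). \tag{5}$$
For $j=d$, we have $\mathcal L_s(\infty)=p_{s,d}\Psi_{s,d}(0)$ for every $\eta$.

*Step 2: the limit $s\to\infty$.* For $r=1/b$ with $b\in(0,1)$, integration by parts and Euler's integral give
$$\int e^v\ell(rv+y)\,dv=e^{-by}\int\frac{e^{bu}}{1+e^u}\,du=\frac{\pi e^{-by}}{\sin\pi b}.$$
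For $r\le1$, the integral on the left is infinite. We claim that
$$\Psi_{s,j}(y)\longrightarrow\Psi(y):=\min_{0<b<1}\frac{\pi e^{-by}}{\sin\pi b}.$$

For the upper bound, fix $b$ and drop the factor $e^{-v^2/(2S^2)}$. This gives $\Psi_{s,j}(y)\le\pi e^{-by+b^2y^2/(2s^2)}/\sin\pi b$.

For the lower bound, remove $yG/s$ by Jensen's inequality. The resulting functions of $r$ are continuous and coercive, and they increase with $S$ to $\int e^v\ell(rv+y)\,dv$. Their sublevel sets are nested and compact, so their minima converge to $\Psi(y)$.

*Step 3: the limiting curve.* The minimizing exponent is
$$b(y)=\tfrac12+\tfrac1\pi\arctan(y/\pi),$$
and $\Psi'=-b\Psi$. Write $\mathcal E=\mathcal E_\Psi$. Along the flow, $y$ increases to infinity, and
$$\frac d{d\theta}\frac1{\mathcal E}=b(y)^2,\qquad\mathcal E(0)=\pi.$$
Since $b\to1$, we have $\theta\mathcal E(\theta)\to1$.

Let $\theta_*$ be the time at which $y=\pi$. Until then $b\le\frac34$, so $1/\mathcal E(\theta_*)-1/\pi\le\frac9{16}\theta_*$. Also $\mathcal E(\theta_*)=\pi\sqrt2e^{-3\pi/4}$. Hence
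$$\theta_*\mathcal E(\theta_*)\ge\tfrac{16}9\big(1-\sqrt2e^{-3\pi/4}\big)>1.53 .$$
Choose $M\ge2$ such that $\theta\mathcal E(\theta)<1.02$ for all $\theta\ge M\theta_*$.

*Step 4: the comparison.* Put $s'^2=s^2+2\log M$, so that $s'/s\to1$ and $p_{s,j}/p_{s',j}\to M^j$. For $j<d$, consider the time $t=\eta^{-2j}\theta/(s'^2p_{s',j})$. Equation (5) and Lemma A.2 give
$$\lim_{s\to\infty}\lim_{\eta\to0}\frac{\mathcal L_{s'}(t)}{\mathcal L_s(t)}=\frac{\theta\,\mathcal E(\theta)}{M^j\theta\,\mathcal E(M^j\theta)}.$$
At $\theta=\theta_*$, this exceeds $1.53/1.02=\frac32$. As $\theta\to0$ it tends to $M^{-j}\le\frac12$, so it is below $\frac23$ at some $\theta<\theta_*$. The ratio of the final losses tends to $M^{-d}<\frac23$.

Choose $s$ large, then $\eta$ small, and then a large final time. This gives two times for each $j=1,\dots,d-1$ and one last time, in the required order. ∎

### A.6 Proof of Theorem 4.3

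**Proof.** For $\lambda\in(0,1)$ and every real $u$,
$$\ell(\lambda u)-\ell(u)\le\ell(u)^\lambda.$$
For $u\le0$, the left side is nonpositive. For $u>0$, put $x=e^{-u}$ and note that
$$\log\frac{1+x^\lambda}{1+x}\le\frac{x^\lambda}{1+x}\le\Big(\frac x{1+x}\Big)^\lambda\le\big(\log(1+x)\big)^\lambda.$$

Let $w=w_s(t)$. Taking expectations and using Jensen's inequality gives $L_s(\lambda w)-\varepsilon\le\varepsilon^\lambda$. Now apply (4) with $v=\lambda w$:
$$(1-2\lambda)\|w\|^2\le2t\varepsilon^\lambda.$$
Put $A=\log(e^2/\varepsilon)$, which exceeds $2$ because $\varepsilon\le\log2$. Choose $\lambda=\frac12-\frac1A$. Then $\varepsilon^\lambda\le e\sqrt\varepsilon$, and (2) follows.

Next apply (4) to the run at $s'$ with $v=\frac s{s'}w$. By (1),
$$\mathcal L_{s'}(t')\le\varepsilon+\frac{s^2\|w\|^2}{2s'^2t'},$$
which gives (3). For $t'=t$, use $\varepsilon\le\frac12A\sqrt\varepsilon$ and $\frac{1+e}2<2$.

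For the speed limit, we may assume $\varepsilon\le\ell(1)$. Jensen's inequality gives $\ell(s\mu\cdot w)\le\varepsilon$, so $s\mu\cdot w\ge1$. Since $\ell(u)\ge e^{-u}/2$ for $u\ge0$, we also have $s\mu\cdot w\ge\log\frac1{2\varepsilon}\ge A-3$. Together these give $s\|\mu\|\|w\|\ge A/4$. Substituting into (2) yields $\sqrt\varepsilon\ge1/(8e\,s^2\|\mu\|^2t)$. ∎

### A.7 Proof of Theorem 4.4

We first build a planar convex function whose gradient flow travels almost half a circle.

**Lemma A.3.** *For every $\kappa\in(0,\frac12)$, there are an even $J$ and vectors $\nu,v_1,\dots,v_J\in\mathbb R^2$ with the following properties, where $h(P)=\sum_j(v_j\cdot P)_-$ and $R=\|\nu\|$.*

1. *For some $c_h>0$, $h(P)\ge c_h\|P\|$ for all $P$. Also, $(1+R^2)\sum_j\|v_j\|^2\le\frac18$.*
2. *There is a piecewise linear path $P^*$ on $[0,\theta_1]$ with $P^*(0)=-\nu$. Except at finitely many times, $\dot P^*=-\nabla h(P^*)$ and $\nu\cdot\dot P^*\ge0$.*
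3. *The endpoint satisfies $\nu\cdot P^*(\theta_1)>(1-\kappa)(1+R^2)$.*

**Proof.** Choose an even $N\ge4$ with $\cos^N\alpha>1-\kappa/2$, where $\alpha=\pi/N$. Put $n(\varphi)=(-\cos\varphi,\sin\varphi)$ and $J=N+2$. For a small $q>0$, let $v_j=q^jn'(j\alpha)$. Then
$$v_j\cdot n(\varphi)=q^j\sin(\varphi-j\alpha).$$
The vectors $v_1,v_2$ are independent, and $v_{N+1},v_{N+2}$ are negative multiples of them. So $h$ vanishes only at zero, which gives $c_h$.

For $1\le k\le N-1$, consider the open sector $(k-1)\alpha<\varphi<k\alpha$. On it, $h$ is linear, the terms with $j<k$ vanish, and the term $j=k$ is active. Hence $-\nabla h=q^k(n'(k\alpha)+O(q))$ there. For small $q$, the first coordinate of this vector is positive.

A segment that starts at $r\,n((k-1)\alpha)$ in this direction crosses the sector. It meets the next ray at radius $r(\cos\alpha+O(q))$. Joining $N-1$ such segments gives a flow line from $(-1,0)$ to a point whose first coordinate is $\cos^N\alpha+O(q)$. This exceeds $1-\kappa/2$ for small $q$.

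Take $\nu=(R,0)$ and dilate the path by $R$, which is allowed because $h$ is positively homogeneous. Property 3 holds for large $R$. Finally, multiply all $v_j$ by a small common constant to complete Property 1. This only rescales time. ∎

**Proof of Theorem 4.4.** Apply the lemma with $\kappa=\gamma/3$. All constants below may depend on $\gamma$ and $\delta$, but not on $T$, $s$ or $t$.

Let $T$ be a large even integer, and put $\tau=\log T$. At $s=1$, the dataset has $T^2$ signed embeddings in $\mathbb R\times\mathbb R\times\mathbb R^2$:

- $(T^2-J)/2$ *easy* examples $(\tau,1,0)$;
- $(T^2-J)/2$ *hard* examples $(0,1,0)$;
- one *outlier* $T\tau\,(0,-v_j\cdot\nu,\,v_j)$ for each $j\le J$.

The easy and hard types each have weight $\rho=\frac12(1-J/T^2)$. The mean is $\mu=(\rho\tau,2\rho,0)+O(\tau/T)$, and its first coordinate is exactly $\rho\tau$. By Property 1, $\mathbb E\|z\|^2\le\frac58\tau^2+1$. Hence $\mathbb E\|\xi\|^2\le2\|\mu\|^2$ for large $T$. We normalize $\mu$ at the end.

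*Step 1: the rescaled flow at $s=1$.* Write the weights at time $T\theta$ as $\tau(V,X,Y)$, and put
$$P=Y-X\nu,\qquad K=T\tau^2,\qquad h_K(P)=\frac1K\sum_j\ell(Kv_j\cdot P).$$
The function $h_K$ is convex, $0\le h_K-h\le J/K$, and $\|\nabla h_K\|=O(1)$. The outlier margins are $Kv_j\cdot P$. In the time $\theta$, the flow satisfies $V\ge0$ and
$$\dot Y=-\nabla h_K(P),\qquad\dot X=\nu\cdot\nabla h_K(P)+f, \tag{6}$$
where
$$f=\frac{\rho T}\tau\big[\sigma(-\tau^2V-\tau X)+\sigma(-\tau X)\big].$$
Put $\zeta=2\log\tau/\tau$. Since $\sigma(-\tau+2\log\tau)\ge\tau^2/(2T)$ for large $T$, we have
$$0\le f\le T^{1-X}/\tau,\qquad\text{and}\qquad f\ge\tau/5\ \text{ when }X\le1-\zeta. \tag{7}$$

*Step 2: the half circle.* By (6) and (7), $X$ reaches $1-\zeta$ at a time $\theta_0=O(1/\tau)$. Define
$$Y^*=\nu+P^*,\qquad\lambda=\nu\cdot\dot P^*,\qquad D=\tfrac12(X-1)^2+\tfrac12\|Y-Y^*\|^2.$$
Here $\lambda$ is bounded and nonnegative. Both $Y$ and $Y^*$ start at zero and have bounded speed, so $D(\theta_0)=o(1)$. Almost everywhere on $[\theta_0,\theta_1]$,
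$$\dot D=-(P-P^*)\cdot\big(\nabla h_K(P)-\nabla h(P^*)\big)+(X-1)(f-\lambda).$$
By convexity, the first term is at most $(h_K-h)(P^*)-(h_K-h)(P)\le J/K$. By (7), the second term is

- at most $(X-1)e^{-\tau(X-1)}/\tau\le\tau^{-2}$ if $X\ge1$;
- at most $\lambda\zeta$ if $1-\zeta\le X\le1$;
- nonpositive if $X\le1-\zeta$.

Therefore $D(\theta_1)=o(1)$. Now put
$$Q=X+\nu\cdot Y=(1+R^2)X+\nu\cdot P.$$
Then $Q(\theta_1)=1+R^2+\nu\cdot P^*(\theta_1)+o(1)$. Equation (6) gives $\dot Q=f\ge0$. So Property 3 implies, for large $T$,
$$Q(\theta)\ge(2-\kappa)(1+R^2)\qquad\text{for all }\theta\ge\theta_1. \tag{8}$$

*Step 3: the margin doubles.* The point $\tau(0,2,2\nu)$ has loss at most $(1+J)T^{-2}$. Using it in (4) gives
$$\mathcal L_1(T\theta)=O\big(T^{-2}+\tau^2/(T\theta)\big).$$
The outliers contribute $\tau^2h_K(P)/T$ to this loss, so $c_h\|P\|\le h_K(P)=O(1/K+1/\theta)$. Thus there is a constant $\theta_2\ge\theta_1$ such that $R\|P\|\le\kappa$ for all $\theta\ge\theta_2$ and all large $T$. By (8) and (7), at all such times
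$$X\ge2-2\kappa,\qquad f\le1/\tau.$$

*Step 4: the outliers settle.* Let $\|P\|_*^2=P^\top(I+\nu\nu^\top)^{-1}P$, so that $\|P\|_*\le\|P\|\le\sqrt{1+R^2}\,\|P\|_*$. By (6),
$$\dot P=-(I+\nu\nu^\top)\nabla h_K(P)-f\nu.$$
For $\theta\ge\theta_2$ and large $T$, convexity then gives
$$\tfrac d{d\theta}\tfrac12\|P\|_*^2\le h_K(0)-h_K(P)+fR\|P\|\le\frac JK-\frac{c_h}2\|P\|_* .$$
So $\|P\|_*$ decreases at rate at least $c_h/4$ whenever it exceeds $4J/(c_hK)$. At a constant time $\theta_3$, we therefore have $\|P\|=O(1/K)$, and every outlier has margin $O(1)$. The easy and hard examples have margin at least $(2-2\kappa)\tau$. Consequently,
$$\mathcal L_1(T\theta_3)\le T^{-2+2\kappa}+O(T^{-2}). \tag{9}$$

*Step 5: the runs with $s\ge1+\delta$.* Every example is now shifted by $(s-1)\mu$. Put $b=(s-1)\rho\tau$. All first coordinates lie in $[b,Cb]$. The other coordinates of the easy and hard examples have norm at most $1+2(s-1)=O(b/\tau)$.

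Suppose that $b^2t\le T^2$. The point $(k,0,0)$ with $k=b^{-1}\log(1+b^2t)$ has loss at most $1/(1+b^2t)$. By (4),
$$\|w_s(t)\|\le2k+\sqrt2/b=O(\tau/b).$$
Let $\omega\ge0$ be $b$ times the first coordinate of $w_s$. The easy examples then have margin at least $\omega-O(1)$, and the hard examples have margin $\omega+O(1)$. The outliers have total weight $J/T^2$. Hence
$$\dot\omega\le Cb^2(e^{-\omega}+T^{-2}),\qquad\text{that is,}\qquad\tfrac d{dt}e^\omega\le Cb^2+Cb^2T^{-2}e^\omega.$$
Grönwall's inequality gives $e^\omega\le C'(1+b^2t)$. The hard examples alone now show that
$$\mathcal L_s(t)\ge\rho\,\ell(\omega+O(1))\ge\frac c{1+b^2t}\qquad\text{for }b^2t\le T^2. \tag{10}$$

*Step 6: normalization.* Divide all embeddings by $\|\mu\|$, which multiplies all times by $\|\mu\|^2$. Since $b\le s\|\mu\|$, inequality (10) gives $\mathcal L_s(t)\ge c/(1+s^2t)$ for $s^2t\le T^2$ in the new units. The time in (9) becomes $t_0=\Theta(T\log^2T)$. For large $T$, we have $t_0^{2-\gamma}\le T^2$, and the right side of (9) is at most $t_0^{-2+\gamma}$. ∎

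### A.8 Proof of Theorem 5.1

**Proof of (a).** The residual $r_t=1-w_s(t)\cdot z_s$ solves $\dot r=-\mathcal Kr$, where $\mathcal Kr=z_s\cdot\mathbb E[rz_s]$. The operator $\mathcal K$ is positive semidefinite and of finite rank on $L^2$. Put $R_s(t)=\mathbb Er_t=\langle1,e^{-t\mathcal K}1\rangle$. Then
$$\mathcal L_s(t)=\tfrac12R_s(2t).$$
Since $\langle1,\mathcal K1\rangle=s^2\|\mu\|^2>0$, the spectral theorem gives $R_s>0$ and $\dot R_s<0$.

With $\Sigma=\mathbb E\xi\xi^\top$, the flow is $\dot w=sR_s\mu-\Sigma w$, and $R_s=1-s\mu\cdot w$. Therefore $R_s=1-s^2k*R_s$, where $k(t)=\mu^\top e^{-t\Sigma}\mu$ and $*$ is convolution on $[0,t]$. Taking Laplace transforms gives
$$\widehat R_s(p)=\frac1{p(1+s^2\widehat k(p))},\qquad\widehat{(-\dot R_s)}(p)=\frac{s^2\widehat k(p)}{1+s^2\widehat k(p)}.$$
Subtracting the transforms for $s$ and $s'$ and inverting yields
$$R_s-R_{s'}=\Big(\frac{s'^2}{s^2}-1\Big)(-\dot R_s)*R_{s'},$$
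which is positive for $t>0$. ∎

**Proof of (b).** The function
$$\psi_s(w)=-\log L_s(w)=s\mu\cdot w-\log\mathbb Ee^{-w\cdot\xi}$$
is concave, and $\psi_s(w)\le s\mu\cdot w$ by Jensen's inequality. The flow is $\dot w=e^{-\psi_s}\nabla\psi_s$. Along it, $\|\nabla\psi_s\|$ is nonincreasing and $\frac d{dt}e^{\psi_s}=\|\nabla\psi_s\|^2$.

Suppose that the run at $s$ reaches $\psi_s=c>0$ at the point $w$. Its length up to that point is $\int d\psi_s/\|\nabla\psi_s\|$, so $\|w\|\le c/\|\nabla\psi_s(w)\|$. Also,
$$\psi_{s'}(w)=c+(s'-s)\mu\cdot w\ge2c.$$
By (4), the run at $s'$ reaches $\psi_{s'}=c$ at some point $w'$, and $\|w-w'\|\le\|w\|$. Concavity now gives
$$\|\nabla\psi_{s'}(w')\|\ge\frac{\psi_{s'}(w)-c}{\|w-w'\|}\ge\frac c{\|w\|}\ge\|\nabla\psi_s(w)\|.$$
This holds at every level that the run at $s$ reaches. The time needed to reach level $c$ is $\int_0^ce^\psi\|\nabla\psi\|^{-2}\,d\psi$, so it is no larger for $s'$ than for $s$. ∎
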